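# A Short Proof of Tseng's Convergence Theorem for Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tseng's theorem on block coordinate descent. Let $f(x_1,\dots,x_N)$ be continuous at every point of a compact level set. If $f$ is regular there and pseudoconvex in every pair of blocks, then every cluster point under the essentially cyclic rule is stationary. Under the cyclic rule, for the iterates that precede an update of block $N$, pairs among the first $N-1$ blocks suffice; alternatively, uniqueness of the minimum in blocks $2,\dots,N-1$ makes their cluster points coordinatewise minima. All three statements come from one induction, which follows a single block and compares two limit points. The proof also allows a discontinuous separable part, provided that $f$ is lower semicontinuous and the coupling term is continuous on an open or product domain. A few more lines give Tseng's result for blockwise quasiconvex and hemivariate functions. An example shows that the three statements fail if only the restriction of $f$ to the level set is assumed continuous.

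**Key Words.** Block coordinate descent, nondifferentiable minimization, stationary points, pseudoconvex functions, quasiconvex functions.

## 1. Introduction

The block coordinate descent method minimizes a function over one block of variables at a time. Powell (Ref. 1) showed that its cluster points need not be stationary, even for a smooth function. For smooth functions, the classical remedies are pseudoconvexity (Zadeh, Ref. 2) and uniqueness of the block minima (Refs. 3–4); both were refined by Grippo and Sciandrone (Ref. 5). Auslender (Ref. 6) admitted a separable nonsmooth term in the strongly convex case. Tseng (Ref. 7) unified these results for functions

$$f(x)=f_0(x)+\sum_{k=1}^N f_k(x_k),\qquad x=(x_1,\dots,x_N),\quad x_k\in\Re^{n_k},\tag{1}$$

where $f_0,\dots,f_N$ take values in $\Re\cup\{\infty\}$. Later analyses include Ref. 8, Theorem 2 and Ref. 9, Theorem 1. These treat continuous functions on product sets with unique block minima, and do not contain the pseudoconvex parts of Tseng's theorem.

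Tseng proves his main result (Ref. 7, Theorem 4.1) by extracting limit points for a whole window of consecutive iterates. He then runs an induction over a growing list of blocks in the pseudoconvex case, and argues separately in the case of unique minima. His second result (Ref. 7, Proposition 5.1) has an independent and much longer proof. Here, we fix one block and ask only whether optimality in that block survives one iteration in the limit. This proves the three parts of the main theorem together (see Theorem 4.1). All limits of function values are confined to one lemma, which also gives the second result (see Proposition 5.1). No outside result is used beyond elementary compactness arguments.

Several ingredients are inherited. The two-block argument in Lemma 3.2 is the one inside Tseng's induction, and has smooth antecedents in Refs. 2 and 5. The cancellation of separable terms is also used in Ref. 7, Section 5. The quantity $g_k$ below is the block improvement of Ref. 10; see also Ref. 8, Theorem 3. Shortening a step along its segment, as in Section 5, is a device from Ref. 4. Our contribution is the shorter route through these ideas, together with the example in Section 6.

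One hypothesis needs comment. Tseng assumes that $f$ is continuous on a compact level set $X^0$. If this means that $f$ is continuous at every point of $X^0$, we prove his theorem in full. If it means only that the restriction of $f$ to $X^0$ is continuous, the theorem is false (see Example 6.1). Under that second reading, we prove it when $f_0$ is continuous on an open or product domain (see Theorem 4.1), and also when the closedness property tacitly used in the original proof holds (see Proposition 6.1).

We write $\Re^n=\Re^{n_1}\times\cdots\times\Re^{n_N}$ and $\operatorname{dom}f=\{x:f(x)<\infty\}$, and abbreviate lower semicontinuous to lsc. The subspace of vectors that vanish outside block $k$ is $E_k$, and $d^{(k)}$ is the component of $d$ in $E_k$. For $x\in\operatorname{dom}f$, let

$$f'(x;d)=\liminf_{\lambda\downarrow0}\,[f(x+\lambda d)-f(x)]/\lambda .$$

We call $f$ *pseudoconvex in* $(x_i,x_k)$ if $f'(x;d)\ge0$ implies $f(x+d)\ge f(x)$, for all $x\in\operatorname{dom}f$ and $d\in E_i+E_k$. It has *at most one minimum in* $x_k$ if it has at most one minimizer over $x+E_k$, for each $x\in\operatorname{dom}f$. It is *quasiconvex in* $x_k$ if, on each segment parallel to $E_k$, it is at most the larger of its endpoint values. It is *hemivariate in* $x_k$ if it is constant on no nondegenerate such segment in $\operatorname{dom}f$.

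## 2. Block Coordinate Descent Method

**BCD Method.** Start from $x^0\in\operatorname{dom}f$. At iteration $r=1,2,\dots$, select a block $s_r$, and let $x^r$ be any minimizer of $f$ over $x^{r-1}+E_{s_r}$.

**Essentially Cyclic Rule.** For some $T\ge N$, any $T$ consecutive terms of $\{s_r\}$ include all of $1,\dots,N$.

**Cyclic Rule.** The sequence $\{s_r\}$ is $1,\dots,N,1,\dots,N,\dots$.

The values $f(x^r)$ do not increase, so the iterates stay in

$$X^0=\{x:f(x)\le f(x^0)\}.$$

One assumption will serve for both of Tseng's results.

**Assumption A.** The set $X^0$ is closed, and $f$ is lsc at each of its points. There is a product set $Y=Y_1\times\cdots\times Y_N\supseteq X^0$ such that the restriction of $f_0$ to $Y$ is continuous at each point of $X^0$.

When $X^0$ is closed, Assumption A holds in each of the following cases.

(i) *$f$ is continuous at every point of $X^0$.* Write (1) with $f_0=f$ and $f_1=\cdots=f_N=0$, and take $Y=\Re^n$.

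(ii) *The restriction of $f$ to $X^0$ is lsc, the restriction of $f_0$ to $\operatorname{dom}f_0$ is continuous, and $\operatorname{dom}f_0$ is open or a product set.* Take $Y=\Re^n$ or $Y=\operatorname{dom}f_0$, respectively. Here, $f$ is lsc at the points of $X^0$ because it exceeds $f(x^0)$ outside $X^0$.

## 3. Blockwise Minimum Points of $f$

For $x\in X^0$, let

$$g_k(x)=f(x)-\inf_{x+E_k}f,\qquad M_k=\{x\in X^0:g_k(x)=0\}.$$

Thus, $M_k$ consists of the points of $X^0$ that are optimal in block $k$. By the definition of the method,

$$g_i(x^r)=0,\qquad g_i(x^{r-1})=f(x^{r-1})-f(x^r),\qquad\text{whenever } s_r=i.\tag{2}$$

A point $z\in X^0$ is a *coordinatewise minimum point* if it lies in every $M_k$, and is *stationary* if $f'(z;d)\ge0$ for all $d$. As in Ref. 7, $f$ is *regular* at $z$ if $f'(z;d)\ge0$ for every $d$ such that $f'(z;d^{(k)})\ge0$ for all $k$. Since $z\in M_k$ gives $f'(z;d^{(k)})\ge0$, a coordinatewise minimum point at which $f$ is regular is stationary.

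**Lemma 3.1.** Under Assumption A, if $y^m\in X^0$, $y^m\to y$, and $g_k(y^m)\to0$, then $y\in M_k$.

**Proof.** We have $y\in X^0$. Suppose that $f(w)<f(y)$ for some $w\in y+E_k$, so that $w\in X^0$ too. Exchange the $k$th blocks of $y^m$ and $w$, turning $y^m$ into $w^m$ and $w$ into $a^m$. These points lie in $Y$, with $w^m\to w$ and $a^m\to y$. Both $f(y^m)-f(w^m)$ and $f(a^m)-f(w)$ equal $f_k(y_k^m)-f_k(w_k)$ plus a term tending to $f_0(y)-f_0(w)$. Hence,

$$g_k(y^m)\ge f(y^m)-f(w^m)=f(a^m)-f(w)+o(1).$$

Since $f$ is lsc at $y$, this gives $0\ge f(y)-f(w)$, a contradiction. □

**Lemma 3.2.** Suppose that $f$ has at most one minimum in $x_i$, or that $f$ is pseudoconvex in $(x_i,x_k)$ and regular at every point of $X^0$. Let $u,v\in M_i$, with $v-u\in E_i$. If $u\in M_k$, then $v\in M_k$.

**Proof.** In the first case, $u=v$. In the second case, let $d\in E_i+E_k$. Since $u\in M_i\cap M_k$ and the other components of $d$ vanish, $f'(u;d^{(j)})\ge0$ for all $j$. Regularity gives $f'(u;d)\ge0$, and pseudoconvexity gives $f(u+d)\ge f(u)=f(v)$. So $v$ minimizes $f$ over $u+E_i+E_k$, which contains $v+E_k$. □

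## 4. Convergence Analysis: I

By case (i) of Section 2, the following result contains Theorem 4.1 of Ref. 7, with continuity understood at each point of $X^0$. Case (ii) adds problems with blockwise constraints, such as the source separation problem in Ref. 7, Example 6.4.

**Theorem 4.1.** Let Assumption A hold, and let $X^0$ be bounded. Then, the BCD iterates under the essentially cyclic rule are defined and bounded, and they have the following properties.

(a) Let $f$ be regular at every point of $X^0$ and pseudoconvex in every pair of blocks. Then, every cluster point of $\{x^r\}$ is stationary.

(b) Let $f$ be regular at every point of $X^0$ and pseudoconvex in every pair of blocks among $1,\dots,N-1$. Under the cyclic rule, every cluster point of $\{x^r\}_{r\equiv(N-1)\bmod N}$ is stationary.

(c) Let $f$ have at most one minimum in each of $x_2,\dots,x_{N-1}$. Under the cyclic rule, every cluster point $z$ of $\{x^r\}_{r\equiv(N-1)\bmod N}$ is a coordinatewise minimum point. It is stationary if $f$ is regular at $z$.

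**Proof.** Since $f$ is lsc on the compact set $X^0$, each subproblem has a solution and $\{f(x^r)\}$ has a finite limit. By (2) and Lemma 3.1,

$$\text{all cluster points of }\{x^{r-1}\}_{s_r=i}\text{ and of }\{x^r\}_{s_r=i}\text{ lie in }M_i.\tag{3}$$

Fix a block $k$. It suffices to show that the cluster points in question lie in $M_k$. For $t\ge-1$, let $C_t$ be the set of cluster points of $\{x^{r+t}\}_{s_r=k}$. By (3), $C_{-1}$ and $C_0$ lie in $M_k$. We claim that $C_t\subseteq M_k$ for all $t$ in case (a), and for all $t\le N-1-k$ in cases (b) and (c).

Let $t\ge1$ be in this range, assume that $C_{t-1}\subseteq M_k$, and take $v\in C_t$. Along some subsequence of the indices $r$ with $s_r=k$,

$$x^{r+t}\to v,\qquad x^{r+t-1}\to u,\qquad s_{r+t}=i,$$

for some point $u$ and some block $i$. Then $u\in C_{t-1}\subseteq M_k$ and $v-u\in E_i$, while $u,v\in M_i$ by (3). In cases (b) and (c), we have $k<i=k+t\le N-1$. So Lemma 3.2 applies in every case and gives $v\in M_k$. This proves the claim.

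Block $k$ is updated at least once in any $T$ consecutive iterations, so every cluster point in (a) lies in $C_0\cup\dots\cup C_{T-1}$. Every cluster point in (b) or (c) lies in $C_{N-1-k}$. □

The proof handles only two limit points at a time, and the induction hypothesis concerns only one block. It also explains why two blocks are exempt in (c). Block 1 never plays the role of $i$, and block $N$ needs only $C_{-1}\subseteq M_N$.

## 5. Convergence Analysis: II

When $X^0$ is unbounded, compactness no longer supplies the second limit point. Quasiconvexity lets us shorten the step instead.

**Proposition 5.1.** Let Assumption A hold, and let $f$ be quasiconvex with at most one minimum in each block. If the BCD iterates under the essentially cyclic rule are defined, then each of their cluster points is a coordinatewise minimum point.

**Proof.** Let $x^r\to z$ along an infinite index set $R$. Since $z\in X^0$ and $f$ is lsc at $z$, the sequence $\{f(x^r)\}$ has a finite limit. Shrink $R$ so that $s_{r+1}=i$ is constant on $R$. Let $y^r$ be the point of the segment from $x^r$ to $x^{r+1}$ with

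$$\|y^r-x^r\|=\min\{1,\|x^{r+1}-x^r\|\}.\tag{4}$$

Quasiconvexity gives $f(y^r)\le f(x^r)$. Hence $y^r\in X^0$ and, by (2),

$$0\le g_i(y^r)\le g_i(x^r)\to0\qquad\text{along }R.$$

By Lemma 3.1, $z$ and every cluster point of the bounded sequence $\{y^r\}_{r\in R}$ lie in $M_i\cap(z+E_i)$. This set has at most one point, so $y^r\to z$. Then (4) gives $x^{r+1}\to z$ along $R$.

Thus $z\in M_i$, and the argument can be repeated with $R+1$ in place of $R$. In $T$ repetitions, we meet the blocks of $T$ consecutive iterations, hence all blocks. □

This contains Proposition 5.1 of Ref. 7. There, $f_0,\dots,f_N$ are lsc and $f_0$ is continuous on an open or product domain, so case (ii) of Section 2 applies. Also, $f$ is quasiconvex and hemivariate in each block. This excludes two minimizers in a block, since $f$ would be constant between them. In contrast to Ref. 7, we need no limiting direction, no proof that $f$ is constant along that direction, and no separate treatment of the two kinds of domain.

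Theorem 5.1 of Ref. 7 adds the hypothesis that $X^0$ is bounded. In that case, quasiconvexity can be dropped.

**Theorem 5.1.** Let Assumption A hold, let $X^0$ be bounded, and let $f$ have at most one minimum in each block. Then, the BCD iterates under the essentially cyclic rule are defined and bounded, and each of their cluster points is a coordinatewise minimum point.

**Proof.** Lemma 3.2 applies to every pair $(i,k)$, so the proof of Theorem 4.1(a) places every cluster point in every $M_k$. □

## 6. The Continuity Assumption

This section is not needed for the preceding proofs. It shows that Assumption A cannot be replaced by continuity of the restriction of $f$ to a compact $X^0$. We have not seen this noted elsewhere.

**Example 6.1.** Take three scalar blocks, and let

$$K=\{x\in\Re^3:x_i\le2x_j\text{ for all }i,j\},\qquad S=\{(t,0,0):-1\le t\le0\}.$$

Let $f(x)=x_1+x_2+x_3$ on $K\cup S$ and $f(x)=\infty$ elsewhere, and start from $x^0=(1,1,1)$. The set $K$ is a closed convex cone whose nonzero points have positive coordinates. So $X^0$ is compact, and the restriction of $f$ to $X^0$ is continuous.

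A plane $x_j=c$ meets $K\cup S$ in a section of $K$ if $c>0$, and in a section of $S$ if $c\le0$. Thus $f$ is convex, hence pseudoconvex, in every pair of variables. It is strictly increasing in each variable on its domain, so it has at most one minimum in each.

To check regularity, let $x\in K\cup S$ and $f'(x;d)<0$. Then $d_1+d_2+d_3<0$, and $x+\lambda d\in K\cup S$ for arbitrarily small $\lambda>0$. We must find $k$ with $f'(x;d^{(k)})<0$.

If $x\in S$, then $f$ is negative at these points $x+\lambda d$, so they lie in $S$ and $d=d^{(1)}$.

If $x\in K\setminus\{0\}$, then these points lie in $K$ for small $\lambda$. Among the indices with $d_k<0$, choose one with $x_k$ largest. An equality $x_j=2x_k$ would force $d_j\le2d_k<0$ and $x_j>x_k$, contrary to this choice. So $x_k$ can be decreased within $K$, and $f'(x;d^{(k)})=d_k<0$.

Thus, $f$ meets the remaining hypotheses of (a), (b), and (c). From a nonzero point of $K$, an update of block $k$ replaces $x_k$ by $\tfrac12\max_{j\ne k}x_j$. Under the cyclic rule, each cycle therefore divides the largest coordinate by at least 2, and $x^r\to0$. But

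$$f'(0;(-1,0,0))=-1,$$

so the limit is neither stationary nor a coordinatewise minimum point.

In this example, $M_1$ is not closed. The derivation of relation (7) in Ref. 7 takes for granted that limits of points of $M_k$ lie in $M_k$. Once that property is assumed, our proof applies under the weaker reading of continuity as well.

**Proposition 6.1.** Theorem 4.1 remains true if Assumption A is replaced by the assumption that $X^0,M_1,\dots,M_N$ are closed and the restriction of $f$ to $X^0$ is continuous.

**Proof.** Only Lemma 3.1 needs a new argument. Since $X^0$ is compact, $f$ has a minimizer $v^m\in M_k$ over $y^m+E_k$, and $\{v^m\}$ has a cluster point $v\in M_k\cap(y+E_k)$. By continuity, $f(y)-f(v)=\lim g_k(y^m)=0$. Hence $y\in M_k$. □
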